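# NONLINEAR EXPLANATIONS FOR ROBUST DECISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Yoder and Zentefis (2026) prove that explanations that are affine in outcomes guarantee nothing to a sufficiently ambiguity-averse decision maker. We remove the affine hypothesis. Their theorem holds, with the same dimension threshold, for continuous explainers that treat gains and losses evenly. Among all finite-dimensional explainers that are continuous under bounded convergence, a useful one exists if and only if the priors are dominated. One that always provides a guarantee exists if and only if the priors are monotone continuous. We also take up their open question about neural networks. With unrestricted covariates, least-squares training of any architecture is useless once a single prior differs from an atomless training distribution. Under smooth covariate shift, a network with one hidden unit can be useful against infinite-dimensional ambiguity, and we characterize the policies it identifies.

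JEL classification: C45, C50, D81

Keywords: ambiguity aversion, explanations, monotone continuity, neural networks

## 1 Introduction

A regulator who cannot inspect an AI system has to act on a summary of it. So does a policymaker who cannot take in the whole distribution of a program's effects. Many of the summaries on offer are nonlinear: variances, tail averages, robust regressions, or the weights of a trained network. Can they protect a decision maker (DM) who is also unsure which distribution she will face?

Yang, Yoder and Zentefis (2026), henceforth YYZ, provide a framework for this question. An *explainer* turns a data generating process (DGP) into finitely many numbers, and the DM evaluates each policy by its worst payoff among the DGPs that yield those numbers. Their main impossibility result, Theorem 7, says that an explainer reporting $n$ numbers guarantees nothing if it is affine in outcomes and the DM's set of priors has dimension at least $n$. They show that one family of nonlinear explainers, *certificates*, escapes this conclusion, and they leave trained networks as an open problem.

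We first show that the conclusion does not depend on linearity. It holds, with the same threshold, for every *balanced* explainer (Theorem 1). This class contains all affine explainers. It also contains $L^p$ regression, trimmed means, and even the midrange, which is computed from the best and worst outcomes.

Our main result drops all algebraic structure. We call an explainer *stable* if it is continuous under bounded pointwise convergence of outcomes. Moments are stable, as is a smooth network trained by finitely many gradient steps. Theorem 2 determines exactly which DMs a stable explainer can serve. If the priors have no common dominating measure, no explanation guarantees anything. If they are dominated but not monotone continuous, some explanations can carry guarantees, but a dense set of them must carry none. If they are monotone continuous, one number suffices to bound the payoff of every policy.

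We then turn to networks. When covariates are unrestricted and the training distribution is atomless with full support, a single prior that differs from it makes every least-squares method useless (Theorem 3). No dimension condition is needed. When the priors differ only through covariates, the answer changes. A network with one hidden layer, trained to a global optimum with weight decay, identifies exactly those policies whose products with the likelihood ratios are bounded in variation norm (Theorem 4). This class does not depend on the network's width. Under smooth covariate shift, wide networks approach the full-information payoff, even in problems where OLS of every order guarantees nothing (Corollary 3).

**Outline** Section 2 sets out the model and the closest earlier results. Section 3 treats balanced and stable explainers, and Section 4 treats networks. Section 5 discusses the results, Section 6 reviews related work, and Section 7 concludes. Proofs follow the references.

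## 2 Setting

**Data Generating Processes** We use the model of YYZ. There are $M\ge2$ actions, and covariates lie in a compact convex set $\mathcal X\subseteq\mathbb R^K$ of dimension $K\ge 1$. A DGP is a pair $f=(X,Y)$ in $F=\mathbb X\times\mathbb Y$. Here $\mathbb Y$ is the space of bounded Borel maps $Y:[0,1]\to\mathbb R^M$, with $\|Y\|_\infty=\sup_\omega\|Y(\omega)\|$ and $\|\cdot\|$ the Euclidean norm. The coordinate $Y_a$ is the payoff of action $a$.

The set $\mathbb X$ is a nonempty collection of continuous surjections $X:[0,1]\to\mathcal X$. Covariates are *unrestricted* if $\mathbb X$ contains all such maps, as in YYZ, and *known* if $\mathbb X$ is a singleton. Results hold for every $\mathbb X$ unless we say otherwise. We write $e_a$ for the $a$th unit vector and $\mathbf 1=\sum_a e_a$.

**Policies and Payoffs** A policy is a Borel map $\pi:\mathcal X\to\Delta(A)$, where $A=\{1,\dots,M\}$. The set $\Pi$ contains all policies in a *targeted* problem and only the constant ones in an *untargeted* problem. The DM has a nonempty set of priors $\mathcal M\subseteq\Delta([0,1])$, as in Gilboa and Schmeidler (1989), with affine dimension $\dim(\mathcal M)$. Her payoff and her full-information payoff are

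$$U(f,\pi)=\inf_{\mu\in\mathcal M}\mathbb E_\mu[\pi(X)\cdot Y],\qquad \overline U(f)=\sup_{\pi\in\Pi}U(f,\pi).$$

She is *utilitarian* if $\mathcal M=\{\mu_0\}$, where $\mu_0$ is a population distribution with full support.

**Explainers** An explainer is a map $\Gamma:F\to\mathbb R^n$, and its values are *explanations*. Other finite-dimensional ranges are identified with $\mathbb R^n$ through affine coordinates. We call $\Gamma$ a *regression* if it takes values in a finite-dimensional linear space $\Phi\subseteq C(\mathcal X,\mathbb R^M)$ and

$$\Gamma(X,Y+\phi\circ X)=\Gamma(X,Y)+\phi\quad\text{for all }(X,Y)\in F,\ \phi\in\Phi.$$

### 2.1 Robust Explanation

**Identification and Usefulness** The guarantee of policy $\pi$ at an explanation $\phi\in\Gamma(F)$ is

$$G(\phi,\pi)=\inf_{f\in\Gamma^{-1}(\phi)}U(f,\pi).$$

Without an explanation, every guarantee is $-\infty$. Following YYZ, $\phi$ *identifies* $\pi$ if $G(\phi,\pi)>-\infty$, and $\Gamma$ identifies $\pi$ if all of its explanations do. The explainer is *useful* if there is a rule $\alpha:\Gamma(F)\to\Pi$ such that, for each $\pi$, we have $G(\phi,\alpha(\phi))\ge G(\phi,\pi)$ for all $\phi$, with strict inequality for some $\phi$. Otherwise it is *useless*.

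**Vacuous Explanations** We call $\phi$ *vacuous* if

$$\inf_{f\in\Gamma^{-1}(\phi)}\overline U(f)=-\infty.$$

A vacuous explanation is consistent with DGPs under which all policies do arbitrarily badly at once, so it identifies no policy. An explainer whose explanations are all vacuous is useless.

### 2.2 Discussion

Our benchmark is YYZ's Theorem 7: *if $\Gamma$ is affine in $Y$ and $\dim(\mathcal M)\ge\dim(\Gamma(F))$, then no explanation identifies any policy.* Some hypothesis must replace affineness, since a pathological map can encode all of $F$ in one real number. Continuity in $\|\cdot\|_\infty$ is not enough. YYZ's action certificate

$$\underline\Gamma(f)=\Big(\inf_{\mu\in\mathcal M}\mathbb E_\mu[Y_a]\Big)_{a\in A}\tag{1}$$

is continuous in that norm, and it is useful for every $\mathcal M$ (their Theorem 8).

Two other results are close to ours. Landweber, Lazar and Patel (2016) use the Borsuk–Ulam theorem to show that a continuous map to a lower-dimensional space has fibers of arbitrarily large diameter. That leaves room for every fiber to carry a finite guarantee, which is what we must exclude. Brehmer and Strokorb (2019, Theorem 3.7) show that unbounded tail functionals, such as the endpoint of a distribution, cannot be recovered from finitely many mixture-continuous statistics. They assume that each statistic is elicitable and that the joint range has an interior. Theorem 2 uses a different continuity notion, needs neither assumption, and covers every set of priors.

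## 3 Nonlinear Explainers and Ambiguity Aversion

### 3.1 Balanced Explainers

We call $\Gamma$ *balanced* if it satisfies two conditions.

- **Continuity.** For each $X$, the map $\Gamma(X,\cdot)$ is continuous on every finite-dimensional subspace of $\mathbb Y$.
- **Centering.** Each $\phi\in\Gamma(F)$ has a *center* $(X,Y^\circ)\in F$: whenever $Z\in\mathbb Y$ and $\Gamma(X,Y^\circ+Z)=\Gamma(X,Y^\circ-Z)$, this common value is $\phi$.

**Example 1 (Betweenness).** Suppose that whenever $(X,Y)$ and $(X,Y')$ have the same explanation, so does $(X,(Y+Y')/2)$. Then every DGP is a center for its own explanation. Affine explainers have this property. So does a penalized least-squares fit, linear or not, whose minimizer is always unique.

**Example 2 (Symmetric Regressions).** Let $\Gamma$ be a regression with $\Gamma(X,-Y)=-\Gamma(X,Y)$. Then $\Gamma(X,\phi\circ X\pm Z)=\phi\pm\Gamma(X,Z)$, so $(X,\phi\circ X)$ is a center for $\phi$. Continuous examples include $L^p(\mu_0)$ regression for $1<p<\infty$, symmetrically trimmed means, and the midrange $\frac12(\sup Y_a+\inf Y_a)_{a\in A}$.

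**Theorem 1 (Balanced Explainers Are Not Robustly Useful).** *If $\dim(\mathcal M)\ge n$, then every explanation from every balanced explainer $\Gamma:F\to\mathbb R^n$ is vacuous. If $\dim(\mathcal M)<n$, then some affine explainer $\Gamma:F\to\mathbb R^n$ identifies a policy.*

Affine explainers are balanced, so Theorem 1 contains YYZ's Theorem 7. Intuitively, the priors distinguish $n+1$ directions in which payoffs can move. On any sphere of such moves, an $n$-dimensional report must confuse some move with its opposite. Centering forces both to produce the original explanation, and one of the two is a large loss under some prior.

Neither condition can be dropped. Certificates satisfy continuity but can be useful. The networks of Section 4.2 satisfy centering but can be useful.

### 3.2 Stable Explainers

Many reports are not balanced. A variance or an expected shortfall is reported precisely because it responds to risk. To cover these, call $\Gamma$ *stable* if

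$$\Gamma(X,Y_k)\to\Gamma(X,Y)\quad\text{whenever }\sup_k\|Y_k\|_\infty<\infty\text{ and }Y_k(\omega)\to Y(\omega)\text{ for every }\omega.$$

Stability places no restriction on how $\Gamma$ depends on $X$, or on how the DM decodes the report.

**Example 3 (Moments and Training).** By dominated convergence, $\mathbb E_\nu[h(X,Y)]$ is stable for any probability measure $\nu$ and any continuous $h$. So is any continuous function of finitely many such moments. Later moments may depend continuously on earlier ones. Hence a fixed number of gradient steps on the expectation of a continuously differentiable loss gives a stable explainer, whatever the architecture.

The usefulness of stable explainers turns on two standard properties of the priors. The set $\mathcal M$ is *dominated* if there is a probability measure $\nu$ with $\mu\ll\nu$ for all $\mu\in\mathcal M$. It is *monotone continuous* if $\sup_{\mu\in\mathcal M}\mu(E_k)\to0$ whenever Borel sets $E_k$ decrease to $\emptyset$.

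**Theorem 2 (When Stable Explanation Is Possible).** *A useful stable explainer exists if and only if $\mathcal M$ is dominated. A stable explainer that identifies some policy exists if and only if $\mathcal M$ is monotone continuous. More precisely:*

*(i) (Undominated priors.) If $\mathcal M$ is not dominated, every explanation from every stable explainer is vacuous.*

*(ii) (The intermediate case.) Suppose $\mathcal M$ is not monotone continuous, and let $\Gamma$ be stable. For every $(X,Y)\in F$, every probability measure $\nu$, and every $\delta>0$, there is $Y'\in\mathbb Y$ such that $\Gamma(X,Y')$ is vacuous and*

$$\|\Gamma(X,Y')-\Gamma(X,Y)\|+\mathbb E_\nu\|Y'-Y\|<\delta.$$

*If $\mathcal M$ is also dominated, some one-dimensional stable explainer is nevertheless useful.*

*(iii) (Monotone continuous priors.) If $\mathcal M$ is monotone continuous, the certificate (1) is stable and useful, and some one-dimensional stable explainer identifies every policy.*

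Part (ii) is the heart of the theorem. Without monotone continuity, there are vanishing events that keep substantial weight under some priors. A large loss on such an event barely moves a stable report. This observation does not prove the claim, because the DM sees the report exactly and could read the loss off the tiny change. We need the loss to be consistent with *exactly the same* report. The proof shows that every continuous map to $\mathbb R^n$ has a fiber that a suitable compact family of DGPs cannot be moved off by a small deformation. Imposing the loss on the whole family therefore leaves one of its members in that fiber.

**Remark (The Role of Finite Dimension).** Part (ii) fails for reports of finite but unbounded length. If $\nu$ dominates $\mathcal M$, report $\mathbb E_\nu[(\|Y\|-j)_+]$ for $j=0,1,\dots$, stopping at the first zero. Each entry is stable, and the length of the report bounds $\|Y\|$ almost surely under every prior.

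For regressions, a single vacuous explanation makes all of them vacuous.

**Corollary 1 (Stable Regressions Require Monotone Continuity).** *If $\mathcal M$ is not monotone continuous, every explanation from every stable regression is vacuous.*

This covers asymmetric methods such as expectile regression, however heavily they weight losses.

**Example 4 (Contamination).** A regulator believes that a fraction $\varepsilon>0$ of an AI system's inputs may come from an adversary, so her priors have the form $(1-\varepsilon)\mu_0+\varepsilon\mu$. If $\mu$ is arbitrary, she is in case (i), however small $\varepsilon$ is. If $\mu$ is only required to satisfy $\mu\ll\mu_0$, she is in the intermediate case. If the relative entropy of $\mu$ with respect to $\mu_0$ is bounded by a constant, the densities are uniformly integrable and she is in case (iii).

## 4 Neural Networks

A globally optimal network can jump as the DGP changes, so it need not be balanced or stable. YYZ (Section 7) ask which policies such a report identifies and which DMs it helps. Throughout this section, $\nu\in\Delta([0,1])$ is the training distribution.

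### 4.1 Unrestricted Covariates

Call $\Gamma$ *least-squares based* if it depends on $f$ only through the law of $X$ under $\nu$ and the function $\mathbb E_\nu[Y\mid X=\cdot\,]$. These objects determine the squared loss of every model, up to a common additive constant. The class therefore includes least-squares fits of any architecture, with any penalty, found by global or gradient methods. They may be accompanied by any statistics about the covariates. The class does not include reports of residual variance.

**Theorem 3 (One Other Prior Defeats Least Squares).** *Suppose covariates are unrestricted and $\nu$ is atomless with full support. If $\mathcal M\ne\{\nu\}$, then every explanation from every least-squares based explainer is vacuous.*

For OLS, this replaces the dimension condition in YYZ's Theorem 7 with the presence of one prior other than $\nu$. It also strengthens their Theorems 5 and 6, which find *some* sampling distribution near $\mu_0$ that makes the mean or OLS useless. Taking $\mathcal M=\{\mu_0\}$ shows that *every* atomless full-support $\nu\neq\mu_0$ does so.

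### 4.2 Identified Policies

We now allow any $\mathbb X$ and any $\nu$. Let $W$ be a nonempty compact subset of a Euclidean space, and let $(w,x)\mapsto g_w(x)\in[-1,1]$ be continuous on $W\times\mathcal X$. A network of width $N\ge1$ has parameters $\theta=(c,(v_j,w_j)_{j\le N})$, with $c,v_j\in\mathbb R^M$ and $w_j\in W$. It computes $\psi_\theta=c+\sum_jv_jg_{w_j}$. Given $\lambda>0$, it is trained to minimize

$$L_f(\theta)=\tfrac12\mathbb E_\nu\|Y-\psi_\theta(X)\|^2+\lambda\sum_{j=1}^N\|v_j\|.$$

This objective is continuous and coercive, so its minimizers form a nonempty compact set. The *network explainer* $\Gamma_{N,\lambda}$ reports the lexicographically first one.

**Example 5 (ReLU Networks).** Let $g_w(x)=(w\cdot(1,x))_+$, with $W$ a sphere about the origin small enough that $g_w\le1$. After each unit is rescaled optimally, ordinary weight decay takes the form of the penalty above (Neyshabur, Tomioka and Srebro 2015).

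Let $B\subseteq C(\mathcal X,\mathbb R^M)$ be the closed convex hull of the functions $ug_w$ and the constants $u$, for $\|u\|\le1$ and $w\in W$. This set is symmetric, and it is compact because it is the closed convex hull of a compact subset of a Banach space. Its gauge $\|h\|_B=\inf\{s>0:h\in sB\}$ is the *variation norm* (Barron 1993; Bach 2017).

Define the *complexity* $\kappa(\pi)\in[0,\infty]$ as the infimum of the $s>0$ with the following property: for every $X\in\mathbb X$ and $\mu\in\mathcal M$, some $h\in sB$ satisfies

$$\mathbb E_\mu[\pi(X)\cdot Z]=\mathbb E_\nu[h(X)\cdot Z]\quad\text{for all }Z\in\mathbb Y.\tag{2}$$

Equation (2) says that $\mu\ll\nu$ and $\frac{d\mu}{d\nu}\,\pi(X)=h(X)$ $\nu$-almost surely.

**Theorem 4 (Networks Identify Exactly the Policies of Finite Complexity).** *Fix $N\ge1$ and $\lambda>0$.*

*(i) (Policies.) $\Gamma_{N,\lambda}$ identifies $\pi$ if and only if $\kappa(\pi)<\infty$. In that case, if $\theta=\Gamma_{N,\lambda}(X,Y)$, then for every $\mu\in\mathcal M$,*

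$$\big|\mathbb E_\mu[\pi(X)\cdot(Y-\psi_\theta(X))]\big|\le\big(\lambda+2\min_j\|v_j\|\big)\,\kappa(\pi).\tag{3}$$

*(ii) (Decision makers.) $\Gamma_{N,\lambda}$ identifies some policy if and only if $\kappa(e_1)<\infty$. In that case, every policy's guarantee is strictly exceeded by another's at some explanation. If in addition the problem is untargeted or covariates are known, $\Gamma_{N,\lambda}$ is useful.*

Intuitively, a global optimum is informative about the units that were not chosen. If the residual were strongly correlated with one of them, it would have replaced the weakest unit in the network. The report thus implies infinitely many moment inequalities, whereas OLS implies finitely many moment equalities.

**Corollary 2 (The Utilitarian Case).** *Suppose covariates are unrestricted, $\mathcal M=\{\mu_0\}$, and $\nu=\mu_0$. Then $\Gamma_{N,\lambda}$ identifies $\pi$ if and only if $\|\pi\|_B<\infty$. In particular, one ReLU unit identifies every polynomial policy, and no network explainer identifies a discontinuous policy.*

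By comparison, OLS identifies only the policies in the finite-dimensional span of its regressors (YYZ, Theorem 3). Networks can also handle infinite-dimensional ambiguity about the covariates.

**Corollary 3 (Networks Are Asymptotically Robustly Perfect under Covariate Shift).** *Consider ReLU networks with known covariates $X$. Suppose each $\mu\in\mathcal M$ has density $d\mu/d\nu=\rho_\mu(X)$, where $\sup_\mu\|\rho_\mu\|_{C^{K+3}(\mathbb R^K)}<\infty$. Then every $\Gamma_{N,\lambda}$ is useful and identifies every polynomial policy in $\Pi$. Moreover, let $G_N(f)$ be the best guarantee at the explanation of $f$ when $\lambda=N^{-1/2}$. For every $f\in F$ and $\pi\in\Pi$,*

$$G_N(f)\ge U(f,\pi)-\frac{2\,(1+\mathbb E_\nu\|Y\|^2)\,\kappa(\pi)}{\sqrt N},\tag{4}$$

*and $G_N(f)\to\overline U(f)$.*

YYZ's Theorem 4 obtains such convergence for a utilitarian, using augmented OLS. Here $\mathcal M$ may be infinite-dimensional, in which case augmented OLS guarantees $-\infty$ at every order.

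**Remark (Networks Satisfy Betweenness).** The function $L_f(\theta)-\frac12\mathbb E_\nu\|Y\|^2$ is affine in $Y$. If $\theta$ is reported at $Y$ and at $Y'$, the minimizers at their midpoint are therefore the common minimizers, and $\theta$ is the first of these. So networks satisfy centering. By Theorem 1, they can be useful against infinite-dimensional ambiguity only because they are discontinuous.

## 5 Discussion

Table I collects the results of Section 3. In its last two rows $\mathcal M$ is necessarily infinite-dimensional, because the explainer constructed for the converse in Theorem 1 is stable.

| Set of priors | Balanced explainers into $\mathbb R^n$ | Stable explainers of any dimension |
|---|---|---|
| Dimension below $n$ | Some identify a policy | Some are useful; some identify every policy |
| Dimension at least $n$, monotone continuous | All explanations are vacuous | Some are useful; some identify every policy |
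| Dominated, not monotone continuous | All explanations are vacuous | Some are useful; none identifies a policy |
| Not dominated | All explanations are vacuous | All explanations are vacuous |

**Table I: What explanation can achieve, by set of priors.** Each entry applies to both targeted and untargeted problems.

The table qualifies the case for certificates. They are always useful, but they are stable exactly when the priors are monotone continuous. Outside that class, every finite-dimensional report that always supplies a guarantee must respond discontinuously to bounded changes in outcomes that vanish pointwise. No finite list of moments can take the place of a certificate, however the list is later processed.

## 6 Related Literature

The use of the Borsuk–Ulam theorem to limit continuous encodings is standard in approximation theory (DeVore, Howard and Micchelli 1989). Theorem 1 adds centering, which turns a statement about some fiber into a statement about every fiber. The study of elicitation complexity asks how many numbers are needed to recover a statistic by loss minimization (Frongillo and Kash 2021). Our DM needs only a bound, and the report need not minimize a loss.

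The idea that rare, large outcomes defeat inference goes back to Bahadur and Savage (1956). Monotone continuity of multiple priors is studied by Chateauneuf, Maccheroni, Marinacci and Tallon (2005), and the corresponding continuity of risk measures by Jouini, Schachermayer and Touzi (2006). Part (iii) of Theorem 2 combines that known continuity with YYZ's Theorem 8. The new content is in parts (i) and (ii), which concern all stable explainers.

The two lemmas behind Theorem 2 use classical ideas, and we prove them for completeness. Lemma 1 is the countable chain criterion for domination (see Ficker 1966). Lemma 2 uses the bisection argument from the proof of the Jordan–Brouwer theorem (Hatcher 2002, Section 2.B). Related arguments appear in infinite-dimensional topology (Daverman and Walsh 1981).

Błasiok, Gopalan, Hu, Kalai and Nakkiran (2024) show that loss-optimal large networks have residuals nearly uncorrelated with smaller networks. Kim, Kern, Goldwasser, Kreuter and Reingold (2022) show that residual bounds of this kind transfer estimates across covariate shifts. Inequality (3) and Corollary 3 build on both ideas. Theorem 4 gives a bound that can be read from the report at any width, and proves the converse.

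## 7 Conclusion

The impossibility of explaining a DGP to an ambiguity-averse DM extends well past affine reports. For balanced reports, the boundary remains the dimension of her set of priors. For stable reports, domination determines whether explanation can ever help, and monotone continuity determines whether it can always supply a guarantee. Globally trained networks can cross the dimension boundary when ambiguity concerns only the covariates.

Some questions remain. Like YYZ, we impose no common bound on outcomes. With such a bound, the issue becomes the size of guarantees rather than their finiteness. Theorem 4 assumes exact optimization and a network that is a sum of units. Finally, in targeted problems with unknown covariates, we have not shown that the best guarantee from a network is attained. That is the only step missing for usefulness in this case of Theorem 4(ii).

## Proofs

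We use two observations repeatedly. First, $\pi(x)\cdot\mathbf 1=1$ for every policy. So for any bounded Borel $z:[0,1]\to\mathbb R$ and any $\mu\in\mathcal M$,

$$\overline U(X,Y-z\mathbf 1)\le\|Y\|_\infty-\mathbb E_\mu[z].\tag{5}$$

Second, $\mathbb E_\mu[\pi_1(X)+\pi_2(X)]\le1$. So for any $X$ and $\pi$, there is $a\in\{1,2\}$ such that

$$U((X,te_a),\pi)\le t/2\quad\text{for all }t>0.\tag{6}$$

**Proof of Theorem 1 (Balanced Explainers Are Not Robustly Useful)** Suppose $\dim(\mathcal M)\ge n$, and choose affinely independent $\mu_1,\dots,\mu_{n+1}\in\mathcal M$. Each has mass one, so they are linearly independent. The map $z\mapsto(\mathbb E_{\mu_i}[z])_i$ on bounded Borel functions is therefore onto $\mathbb R^{n+1}$. Choose a linear right inverse $u\mapsto z_u$, so that $\mathbb E_{\mu_i}[z_u]=u_i$.

Fix an explanation $\phi$ with center $(X,Y^\circ)$, and fix $t>0$. The map $u\mapsto\Gamma(X,Y^\circ-z_u\mathbf 1)$ is continuous on the sphere $\{\|u\|=t\}\subset\mathbb R^{n+1}$. The Borsuk–Ulam theorem states that a continuous map from this sphere to $\mathbb R^n$ takes the same value at some pair $u,-u$. By centering, that value is $\phi$. After exchanging $u$ and $-u$ if needed, some coordinate satisfies $u_i\ge t/\sqrt{n+1}$. By (5),

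$$\overline U(X,Y^\circ-z_u\mathbf 1)\le\|Y^\circ\|_\infty-t/\sqrt{n+1}.$$

Since $t$ is arbitrary, $\phi$ is vacuous.

Now suppose $\dim(\mathcal M)<n$. Choose $\mu_1,\dots,\mu_n\in\mathcal M$, possibly with repetitions, whose affine hull contains $\mathcal M$. The report $(\mathbb E_{\mu_i}[Y_1])_{i\le n}$ determines $\mathbb E_\mu[Y_1]$ for every $\mu\in\mathcal M$. It therefore determines the finite number $U(f,e_1)$, and so identifies $e_1$. ■

Call a Borel set $E$ *charged* if $\mu(E)>0$ for some $\mu\in\mathcal M$.

**Lemma 1.** *If $\mathcal M$ is not dominated, there are uncountably many pairwise disjoint charged sets.*

*Proof.* Suppose every disjoint family of charged sets is countable. For each $\mu\in\mathcal M$, Zorn's lemma gives a maximal disjoint family of charged $\mu$-null sets. Let $S_\mu$ be the complement of its union. Then $S_\mu$ is Borel, $\mu(S_\mu)=1$, and no $\mu$-null Borel subset of $S_\mu$ is charged.

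Next take a maximal disjoint family $\{E_j\}$ of charged sets, each contained in $S_{\mu_j}$ for some $\mu_j\in\mathcal M$. It is nonempty and countable. The complement $R$ of its union is not charged, because if $\mu(R)>0$ we could add $R\cap S_\mu$ to the family.

Let $\nu$ be a mixture of the $\mu_j$ with positive weights. If $\nu(E)=0$, then each $E\cap E_j$ is a $\mu_j$-null subset of $S_{\mu_j}$, and so is not charged. Neither is $E\cap R$. Hence $E$ is not charged, and $\nu$ dominates $\mathcal M$. ■

Below, $H_j$ denotes singular homology with integer coefficients. We use two standard facts (Hatcher 2002, Sections 2.1–2.2). Homotopic maps of pairs induce the same map on relative homology. For open subsets $O,O'$ of a space $D$, the relative Mayer–Vietoris sequence

$$H_{j+1}(D,O\cup O')\to H_j(D,O\cap O')\to H_j(D,O)\oplus H_j(D,O')\tag{7}$$

is exact, and the second map is induced, up to sign, by the inclusions.

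**Lemma 2.** *Let $D$ be a nonempty topological space and let $\gamma:D\to\mathbb R^n$ be continuous. Then there are $\phi\in\gamma(D)$ and $j\ge0$ such that $H_j(D,D\setminus\gamma^{-1}(\phi))\ne0$.*

*Proof.* Composing with a homeomorphism onto the open cube, we may assume $\gamma(D)\subseteq[0,1]^n$. For closed $C\subseteq[0,1]^n$, let $D_C=D\setminus\gamma^{-1}(C)$, an open set. Call $C$ *negligible* if $H_j(D,D_C)=0$ for all $j$. Points outside $\gamma(D)$ are negligible. So if the lemma fails, every point is negligible.

We show that every closed box $C\subseteq[0,1]^n$ is then negligible, by induction on its dimension. Dimension zero is the assumption. Let $C$ have dimension $d\ge1$, and suppose a chain $\sigma$ represents a nonzero class in $H_j(D,D_C)$.

Cut $C$ across a longest side into closed halves $C'$ and $C''$. We have $D_{C'}\cap D_{C''}=D_C$ and $D_{C'}\cup D_{C''}=D_{C'\cap C''}$. The box $C'\cap C''$ has dimension $d-1$, so it is negligible. By (7), $\sigma$ represents a nonzero class in $H_j(D,D_{C'})$ or in $H_j(D,D_{C''})$. Repeating this step gives nested boxes $C_m$, shrinking to a point $\phi$, such that $\sigma$ is nonzero in every $H_j(D,D_{C_m})$.

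Since $\{\phi\}$ is negligible, $\sigma=\partial\tau+\sigma'$ for a chain $\tau$ in $D$ and a chain $\sigma'$ in $D_{\{\phi\}}$. The support of $\sigma'$ is compact, and its image under $\gamma$ misses $\phi$. That image therefore misses $C_m$ for large $m$. Then $\sigma$ is zero in $H_j(D,D_{C_m})$, a contradiction. This completes the induction.

In particular $[0,1]^n$ is negligible, so $H_0(D,\emptyset)=0$. This is impossible because $D$ is nonempty. ■

**Proof of Theorem 2 (When Stable Explanation Is Possible)**

**(i) Undominated priors.** By Lemma 1, there are $\varepsilon>0$, an uncountable disjoint family $\{E_i\}_{i\in I}$, and priors $\mu_i\in\mathcal M$ with $\mu_i(E_i)\ge\varepsilon$. Fix $(X,Y)\in F$ and $t>0$, and let $Y^i=Y-t1_{E_i}\mathbf 1$.

Along any sequence of distinct indices, $Y^i$ converges to $Y$ boundedly and pointwise. By stability, for each $m$ only finitely many $i$ satisfy $\|\Gamma(X,Y^i)-\Gamma(X,Y)\|\ge1/m$. Since $I$ is uncountable, some $i$ has $\Gamma(X,Y^i)=\Gamma(X,Y)$. By (5), $\overline U(X,Y^i)\le\|Y\|_\infty-t\varepsilon$. As $t$ is arbitrary, $\Gamma(X,Y)$ is vacuous.

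**(ii) The intermediate case.** Choose $\varepsilon>0$, Borel sets $E_k\downarrow\emptyset$, and $\mu_k\in\mathcal M$ with $\mu_k(E_k)\ge\varepsilon$. For $Z\in\mathbb Y$, define

$$\gamma(Z)=\Gamma(X,Z),\qquad \eta(Z)=\|\gamma(Z)-\gamma(Y)\|+\mathbb E_\nu\|Z-Y\|.$$

Both maps are continuous under bounded pointwise convergence, and hence in $\|\cdot\|_\infty$. Let $D=\{Z:\eta(Z)<\delta\}$ with the norm topology. It contains $Y$.

*Choosing the explanation.* Lemma 2 gives $Y'\in D$ and $\phi=\gamma(Y')$ such that $H_j(D,D')\ne0$ for some $j$, where $D'=D\setminus\gamma^{-1}(\phi)$. Represent a nonzero class by a chain $\sigma$. Let $Q\subseteq D$ be the support of $\sigma$, and let $Q_0\subseteq Q\cap D'$ be the support of $\partial\sigma$. Both sets are compact, and the inclusion of pairs

$$\iota:(Q,Q_0)\to(D,D')$$

induces a nonzero map on $H_j$.

Suppose toward a contradiction that $\phi$ is not vacuous, so that $\overline U\ge-b$ on $\Gamma^{-1}(\phi)$ for some $b\in\mathbb R$. Fix $t>0$ with $\max_{Z\in Q}\|Z\|_\infty-t\varepsilon<-b$. For $s\in[0,1]$, let

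$$T_{k,s}Z=Z-st1_{E_k}\mathbf 1.$$

By (5), $\overline U(X,T_{k,1}Z)<-b$ for $Z\in Q$. Hence

$$\gamma(T_{k,1}Z)\ne\phi\quad\text{for all }Z\in Q\text{ and all }k.\tag{8}$$

*The deformation is small.* We claim that for $\chi\in\{\gamma,\eta\}$,

$$\sup_{Z\in Q,\ s\in[0,1]}\|\chi(T_{k,s}Z)-\chi(Z)\|\to0\quad\text{as }k\to\infty.\tag{9}$$

Otherwise, along a subsequence there are $Z_k\in Q$ and $s_k\in[0,1]$ at which the difference stays bounded away from zero. By compactness we may assume $Z_k\to Z$ uniformly. Since $E_k\downarrow\emptyset$, both $Z_k$ and $T_{k,s_k}Z_k$ converge to $Z$ boundedly and pointwise. Their images under $\chi$ then both tend to $\chi(Z)$, a contradiction.

*The contradiction.* By compactness, $\max_Q\eta<\delta$, and $\gamma(Q_0)$ is empty or at positive distance from $\phi$. By (9), we can fix $k$ so large that $T_{k,s}Q\subseteq D$ and $T_{k,s}Q_0\subseteq D'$ for every $s\in[0,1]$. The map $(Z,s)\mapsto T_{k,s}Z$ is norm continuous, so it is a homotopy of maps of pairs from $\iota$ to $T_{k,1}$. By (8), $T_{k,1}$ sends all of $Q$ into $D'$. The map it induces thus factors through $H_j(D',D')=0$. So $\iota$ induces the zero map, a contradiction. Hence $\phi=\Gamma(X,Y')$ is vacuous, and $\eta(Y')<\delta$.

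*A useful explainer.* Now let $\nu$ dominate $\mathcal M$. Put $d_a(Y)=\mathbb E_\nu\|Y-e_a\|$ and

$$\Gamma^*(X,Y)=\frac{d_1(Y)}{d_1(Y)+d_2(Y)}.$$

The denominator is at least $\sqrt2$, so $\Gamma^*$ is stable. The explanation $0$ means that $Y=e_1$ $\nu$-almost surely, and hence almost surely under every prior. At this explanation, action 1 guarantees $1$ and no policy guarantees more. The same holds for action 2 at the explanation $1$.

Every $\phi\in(0,1)$ is vacuous. To see this, fix $X$ and $t>0$, and let $Z_{k,s}=(1-s)e_1+se_2-t1_{E_k}\mathbf 1$. By stability, $\Gamma^*(X,Z_{k,0})<\phi<\Gamma^*(X,Z_{k,1})$ for large $k$. The intermediate value theorem gives $s$ with $\Gamma^*(X,Z_{k,s})=\phi$, and (5) gives $\overline U(X,Z_{k,s})\le1-t\varepsilon$.

So any rule with $\alpha(0)=e_1$ and $\alpha(1)=e_2$ is optimal at every explanation. By (6), it strictly beats each fixed policy at $0$ or at $1$. Thus $\Gamma^*$ is useful.

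**(iii) Monotone continuous priors.** Let $Y_k\to Y$ pointwise with $\|Y_k-Y\|_\infty\le C$. For $\varepsilon>0$, the sets $E_k=\bigcup_{m\ge k}\{\|Y_m-Y\|>\varepsilon\}$ decrease to $\emptyset$, and

$$\sup_{\mu\in\mathcal M}\mathbb E_\mu\|Y_k-Y\|\le\varepsilon+C\sup_{\mu\in\mathcal M}\mu(E_k).$$

The left side therefore tends to zero. It follows that both $\underline\Gamma$ and the scalar report $\inf_\mu\mathbb E_\mu[\min_aY_a]$ are stable. The scalar report is a lower bound on $U(f,\pi)$ for all $\pi$, so it identifies every policy.

For $\underline\Gamma$, we have $G(\phi,e_a)=\phi_a$. The constant process $Y\equiv\phi$ shows that $G(\phi,\pi)\le\max_a\phi_a$ for every $\pi$. Choosing an action with the largest $\phi_a$ is thus optimal. By (6), this rule strictly beats any fixed policy at $\phi=e_1$ or at $\phi=e_2$.

Finally, (i) and (iii) together show that monotone continuity implies domination. The two equivalences in the theorem now follow from (i)–(iii). ■

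**Proof of Corollary 1** By Theorem 2(ii), some explanation $\phi$ is vacuous. For any $\phi'\in\Phi$, the map $(X,Y)\mapsto(X,Y+(\phi'-\phi)\circ X)$ sends $\Gamma^{-1}(\phi)$ into $\Gamma^{-1}(\phi')$. It raises $\overline U$ by at most $\max_x\|\phi'(x)-\phi(x)\|$. So $\phi'$ is vacuous. ■

**Proof of Theorem 3 (One Other Prior Defeats Least Squares)** The distribution function of $\nu$ is a homeomorphism of $[0,1]$. Changing variables through it preserves $F$, so we may take $\nu$ to be Lebesgue measure. Choose $\mu\in\mathcal M$ with $\mu\ne\nu$.

For some $m$, the intervals $[0,\frac1m],(\frac1m,\frac2m],\dots,(\frac{m-1}m,1]$ do not all have the same $\mu$-measure. Otherwise the distribution functions of $\mu$ and $\nu$ would agree at every rational in $(0,1]$, and so everywhere. Choose two of these intervals, $I$ and $J$, with $\mu(I)>\mu(J)$, and let $z=1_I-1_J$.

Let $T:[0,1]\to[0,1]$ be a continuous zigzag that maps the closure of each of the $m$ intervals affinely onto $[0,1]$. Under $\nu$, the variable $T$ is uniform and independent of which interval contains $\omega$. Hence $\mathbb E_\nu[z\mid T]=0$.

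Given $f=(X,Y)$ and $t>0$, define

$$f_t=(X\circ T,\ Y\circ T-tz\mathbf 1).$$

The map $X\circ T$ is continuous and onto, so $f_t\in F$. Under $\nu$, the pair $(X\circ T,Y\circ T)$ has the law of $(X,Y)$, and $\mathbb E_\nu[z\mid X\circ T]=0$. Thus $f_t$ and $f$ have the same covariate law and the same conditional mean function, and $\Gamma(f_t)=\Gamma(f)$. By (5),

$$\overline U(f_t)\le\|Y\|_\infty-t(\mu(I)-\mu(J)),$$

which tends to $-\infty$ as $t\to\infty$. ■

**Lemma 3.** *Let $\theta$ minimize $L_f$, and let $R=Y-\psi_\theta(X)$. Then $|\mathbb E_\nu[h(X)\cdot R]|\le\lambda+2\min_j\|v_j\|$ for every $h\in B$.*

*Proof.* Optimality of $c$ gives $\mathbb E_\nu[R]=0$. Fix $j$, and put

$$m(w)=\mathbb E_\nu\big[g_w(X)\,(R+v_jg_{w_j}(X))\big],\qquad r(w)=\mathbb E_\nu[g_w(X)^2]\le1.$$

Holding the other parameters fixed, $(v_j,w_j)$ minimizes

$$q(v,w)=\tfrac12r(w)\|v\|^2-v\cdot m(w)+\lambda\|v\|.$$

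The derivative of $t\mapsto q(tv_j,w_j)$ vanishes at $t=1$. This gives

$$q(v_j,w_j)=-\tfrac12r(w_j)\|v_j\|^2\ge-\tfrac12\|v_j\|^2.$$

If $\|m(w)\|>\lambda$, take $v$ of length $\|m(w)\|-\lambda$ in the direction of $m(w)$. Then $q(v,w)\le-\frac12(\|m(w)\|-\lambda)^2$. Since $q(v,w)\ge q(v_j,w_j)$, we conclude that $\|m(w)\|\le\lambda+\|v_j\|$ for every $w$. Therefore

$$\|\mathbb E_\nu[g_w(X)R]\|\le\|m(w)\|+\|v_j\|\le\lambda+2\|v_j\|.$$

As $j$ was arbitrary, the claimed bound holds for the generators of $B$. It passes to their closed convex hull. ■

**Proof of Theorem 4 (Networks Identify Exactly the Policies of Finite Complexity)**

**(i) Policies.** Suppose $\kappa(\pi)<\infty$. For $s>\kappa(\pi)$, apply (2) with $Z=Y-\psi_\theta(X)$ and use Lemma 3. Letting $s\downarrow\kappa(\pi)$ gives (3). Since $\psi_\theta$ is bounded on $\mathcal X$, it follows that $G(\theta,\pi)>-\infty$ for every explanation $\theta$.

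For the converse, let $\theta^0$ be the lexicographically first parameter with $c=0$ and all $v_j=0$. It is the explanation of $(X,0)$ for every $X$. Suppose $G(\theta^0,\pi)\ge-b$ for some $b>0$. Fix $X\in\mathbb X$ and $\mu\in\mathcal M$, and define

$$\ell(Z)=\mathbb E_\mu[\pi(X)\cdot Z],$$

$$p(Z)=\max_{h\in B}\mathbb E_\nu[h(X)\cdot Z]=\max\Big\{\|\mathbb E_\nu[Z]\|,\ \max_w\|\mathbb E_\nu[g_w(X)Z]\|\Big\}.$$

If $\mathbb E_\nu[Z]=0$ and $p(Z)<\lambda$, then for every $\theta$,

$$L_{(X,Z)}(\theta)-L_{(X,Z)}(\theta^0)\ge\tfrac12\mathbb E_\nu\|\psi_\theta(X)\|^2+(\lambda-p(Z))\sum_j\|v_j\|.$$

The minimizers are thus exactly the parameters with $c=0$ and all $v_j=0$, and $(X,Z)$ has explanation $\theta^0$. The same holds for $(X,-Z)$. Hence $|\ell(Z)|\le b$. By scaling, $|\ell(Z)|\le(b/\lambda)p(Z)$ whenever $\mathbb E_\nu[Z]=0$.

For general $Z$, we have $p(Z-\mathbb E_\nu[Z])\le2p(Z)$ and $|\ell(\mathbb E_\nu[Z])|\le\|\mathbb E_\nu[Z]\|\le p(Z)$. So $\ell\le sp$ on $\mathbb Y$, where $s=1+2b/\lambda$.

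The functionals $Z\mapsto\mathbb E_\nu[h(X)\cdot Z]$ with $h\in sB$ form a convex, weak-* compact subset of the dual of $\mathbb Y$. If $\ell$ were outside this set, the separation theorem would give $Z\in\mathbb Y$ with $\ell(Z)>sp(Z)$. So (2) holds for some $h\in sB$. The number $s$ does not depend on $X$ or $\mu$, and therefore $\kappa(\pi)\le s$.

**(ii) Decision makers.** If $\kappa(e_1)<\infty$, then $e_1$ is identified by (i). Conversely, suppose $\kappa(\pi)<\infty$, and let $h\in sB$ satisfy (2). Substituting $Z_a\mathbf 1$ for $Z$ shows that $(\mathbf 1\cdot h)e_a$ satisfies (2) for the policy $e_a$. The linear map $y\mapsto(\mathbf 1\cdot y)e_a$ has norm $\sqrt M$, so it sends $B$ into $\sqrt M B$. Thus $\kappa(e_a)\le\sqrt M\kappa(\pi)<\infty$ for every $a$.

*Strict improvement.* Assume $\kappa(e_1)<\infty$, so that every $\kappa(e_a)$ is finite. Fix $X$ and any policy $\pi$, and choose $a$ as in (6). The explanation $\theta^t$ of $(X,te_a)$ has $c=te_a$ and all $v_j=0$, because exactly these parameters give zero loss. By (3) and (6), for $t>2\lambda\kappa(e_a)$,

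$$G(\theta^t,e_a)\ge t-\lambda\kappa(e_a)>t/2\ge G(\theta^t,\pi).$$

*Attainment.* Usefulness now follows if $G(\theta,\cdot)$ has a maximizer for every $\theta$. This function is an infimum of the functionals $\pi\mapsto\mathbb E_\mu[\pi(X)\cdot Y]$. In an untargeted problem, these are continuous on the compact set $\Delta(A)$.

With known covariates, let $P$ be the law of $X$ under $\nu$. By (2), each $\mu\in\mathcal M$ satisfies $\mu\ll\nu$. So the vector measure $S\mapsto\mathbb E_\mu[Y1_{\{X\in S\}}]$ has a density in $L^1(P)^M$. The functionals are therefore weak-* continuous on the set of policies modulo $P$-null sets, which is weak-* compact in $L^\infty(P)^M$.

In both cases $G(\theta,\cdot)$ is upper semicontinuous on a compact set, and attains its maximum. ■

The next lemma is the Fourier argument of Barron (1993) and Breiman (1993).

**Lemma 4.** *For ReLU networks there is a constant $C$ such that $\|h|_{\mathcal X}\|_B\le C\|h\|_{C^{K+3}(\mathbb R^K)}$ for every $h:\mathbb R^K\to\mathbb R^M$ with bounded continuous derivatives up to order $K+3$.*

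*Proof.* Take $r>\max_{x\in\mathcal X}\|x\|$. For a $C^2$ function $\zeta$ and $|s|\le r$, Taylor's formula reads

$$\zeta(s)=\zeta(-r)+\zeta'(-r)(s+r)_++\int_{-r}^r\zeta''(b)(s-b)_+\,db.$$

For a unit vector $e$ and $|b|\le r$, the function $(e\cdot x-b)_+$ is a uniformly bounded multiple of some $g_w$. Hence $\|u\cos(\xi\cdot x+\beta)\|_B\le C_1(1+\|\xi\|^2)$ for all $\xi$, $\beta$, and $\|u\|\le1$.

Multiply $h$ by a fixed smooth, compactly supported function equal to one on $\mathcal X$. Integration by parts bounds the Fourier transform of the product by $C_2\|h\|_{C^{K+3}}(1+\|\xi\|)^{-K-3}$. This is integrable against $1+\|\xi\|^2$, so Fourier inversion in each coordinate gives the claim. ■

**Proof of Corollary 2** If $\|\pi\|_B<\infty$, then $h=\pi$ satisfies (2), and $\kappa(\pi)<\infty$.

Conversely, let $s>\kappa(\pi)$ and let $S\subseteq\mathcal X$ be finite. Build $X\in\mathbb X$ by tracing a continuous surjection onto $\mathcal X$ during $[0,\frac12]$, and then moving along line segments through $S$, pausing at each point for an interval of time. Since $\mu_0$ has full support, each point of $S$ has positive probability. So (2) gives $h\in sB$ with $h=\pi$ on $S$. The closed sets $\{h\in sB:h(x)=\pi(x)\}$, for $x\in\mathcal X$, thus have the finite intersection property. By compactness, $\pi\in sB$. Theorem 4(i) now gives the equivalence.

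Elements of $sB$ are continuous. A polynomial agrees on $\mathcal X$ with a smooth compactly supported function, so it has finite ReLU variation norm by Lemma 4. ■

**Proof of Corollary 3** Let $\pi$ be a polynomial policy. The function $h=\rho_\mu\pi$ satisfies (2), and Lemma 4 bounds $\|\rho_\mu\pi\|_B$ uniformly in $\mu$. So $\kappa(\pi)<\infty$. Identification and usefulness follow from Theorem 4.

Let $\lambda=N^{-1/2}$ and $\theta=\Gamma_{N,\lambda}(f)$. Comparison with the zero network gives $\lambda\sum_j\|v_j\|\le\frac12\mathbb E_\nu\|Y\|^2$. Hence

$$\lambda+2\min_j\|v_j\|\le\frac{1+\mathbb E_\nu\|Y\|^2}{\sqrt N}.$$

Every DGP $f'$ with explanation $\theta$ has the same covariate process as $f$. Applying (3) to both $f$ and $f'$ therefore gives (4) when $\kappa(\pi)<\infty$, and (4) is trivial otherwise. In particular, $\liminf_NG_N(f)\ge U(f,\pi)$ for every polynomial policy $\pi\in\Pi$.

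Let $P$ be the law of $X$ under $\nu$. Polynomial policies are dense in $\Pi$ in the $L^1(P)$ norm. This is trivial in an untargeted problem. In a targeted problem it follows from Lusin's theorem and Bernstein approximation, as in the proof of YYZ's Theorem 4. Because $Y$ and the densities $\rho_\mu$ are uniformly bounded, $U(f,\cdot)$ is Lipschitz in that norm. Thus $\liminf_NG_N(f)\ge\overline U(f)$. Since $f$ is consistent with its own explanation, $G_N(f)\le\overline U(f)$ for all $N$, which completes the proof. ■
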